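# Discounted Robust (PO)MDPs and Turn-Based Games: The Limits of Law-Preserving Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust POMDP (RPOMDP) with $(s,a)$-rectangular polytopic uncertainty can be turned into a turn-based game with the same achievable laws of the reward. For discounted rewards, the reduction of Latha, Reji, Žikelić and Krishna has two restrictions. The discount factor must be the square of a rational, and passing to a classical partially observable game costs an exponential blow-up. We determine how far these restrictions can be removed when the game has one rational discount factor, which the reduction may choose.

First, in their model, where strategies depend on observations only, all RPOMDPs with rational discount factor $\gamma$ have law-equivalent games if and only if $\gamma$ is a *perfect power*. Thus $1/8$ admits a reduction, while at $1/2$ or $0.99$ a three-state RPOMDP has no law-equivalent game of any size.

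Second, for each $\gamma$ that is not a perfect power, we give fully observable robust MDPs with $O(n)$ states for which a fully observable game needs size $2^{\Omega(n)}$ merely to match all expected-utility values without creating new returns. This holds even with perfect recall. It follows from a depth hierarchy: for an explicit $n$-state model, a min–max–average circuit that performs $T$ steps of robust value iteration with fewer than $2T$ layers of min and max gates has at least $2^{n/8}/T$ gates.

Third, for every fixed rational $\gamma$, the exponential blow-up of a law-preserving compilation into classical games is unavoidable.

## 1 Introduction

In a robust Markov decision process (RMDP), an agent chooses actions and an adversarial environment chooses transition probabilities from given uncertainty sets [9, 16]. Robust POMDPs (RPOMDPs) add partial observation. Both models are commonly analysed by giving the two choices to the two players of a turn-based game [2, 3, 13].

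Latha, Reji, Žikelić and Krishna [14] showed that this translation can preserve the *law* of the reward. One reduction then serves all law-invariant risk measures. For discounted rewards, their result has two restrictions.

The first comes from splitting one step into two moves. A game with discount factor $\beta$ then represents an RPOMDP with discount factor $\beta^2$. Discount factors are rational, so only squares are covered.

The second concerns the minimizing player, who uses *prescriptions*, that is, a separate action for each hidden state. Prescriptions are eliminated in [14] at polynomial cost for total and average rewards, but at exponential cost for discounted rewards.

One might expect better gadgets to remove both restrictions. A reduction could change the discount factor, move rewards in time, or use a game that does not follow the steps of the original model. We prove lower bounds that allow all of this. They are unconditional, and they hold for games with arbitrary real rewards and probabilities. As in [14], a game has one rational discount factor, applied at every transition.

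Our results are the following; see also Table 1.

1. *The admissible discount factors.* With the observation-based strategies of [14], a law-preserving reduction from RPOMDPs to turn-based games exists exactly when the discount factor is a perfect power of a rational (Theorem 1).
2. *An exponential bound under full observation.* For every other rational discount factor, some RMDPs with $O(n)$ states need fully observable games of size $2^{\Omega(n)}$. It suffices that the game creates no new returns and preserves all expected-utility values (Theorem 3). The main tool shows that monotone circuits for robust value iteration cannot save even one decision layer cheaply (Theorem 2).
3. *The cost of prescriptions.* For every fixed rational discount factor, eliminating prescriptions while preserving laws requires exponential size (Theorem 4).

**Table 1.** Size of law-preserving reductions for a fixed rational discount factor $\gamma$. The hard instances have $O(n)$ states. The models are defined in Section 2.

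| Reduction | Discount factor | In [14] | This paper |
|---|---|---|---|
| RPOMDP to POSG | perfect power | polynomial for squares | polynomial (Thm. 1) |
| RPOMDP to POSG | not a perfect power | not covered | impossible (Thm. 1) |
| RMDP to TBSG or ac-POSG | not a perfect power | not covered | at least $2^{\Omega(n)}$ (Thm. 3) |
| ac-POSG to ordinary POSG | any | at most exponential | at least $2^{\Omega(n)}$ (Thm. 4) |

## 2 Preliminaries

We use the models of [14] and write $[n]=\{1,\dots,n\}$.

### 2.1 Robust POMDPs

An *RPOMDP* has finite sets of states and actions, an initial state, and rewards $r(s,a,s')$. Each pair $(s,a)$ has a polytope of successor distributions, given by its vertex set $V_{s,a}$. The agent and the environment each have an observation function on states. In an *RMDP*, both functions are injective.

An agent strategy maps the agent's sequence of observations to a distribution over actions. An environment strategy maps the environment's sequence of observations to a point in the polytope of every pair $(s,a)$. Past actions and rewards are not observed unless the states reveal them.

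### 2.2 Partially Observable Stochastic Games

A turn-based *POSG* $\mathcal G$ has a finite state set $S$, divided between the players max and min. Each player has a finite action set and an observation function. The owner of a state $s$ picks an action $a$, the successor $s'$ is drawn from $\delta(s,a)$, and the reward is $r(s,a,s')$.

A max-strategy maps observation sequences to distributions over actions. A min-strategy maps each observation sequence to a *prescription*, which gives one such distribution for every min-state. We use three special cases:

- In an *ordinary* POSG, min must use the same distribution in all states.
- In an *ac-POSG*, max starts and the players alternate.
- In a *TBSG*, both observation functions are injective.

Alternation is assumed only for ac-POSGs. The *size* $|\mathcal G|$ is the number of triples $(s,a,s')$ with $\delta(s,a)(s')>0$.

### 2.3 Discounted Returns

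Every model has a rational discount factor in $(0,1)$. We write $\gamma$ for that of the given model and $\beta$ for that of the game representing it. A *play* is an infinite sequence of possible transitions, and its *return* $X$ is the discounted sum of its rewards. A *history of length $k$* consists of the first $k$ transitions of a play from the initial state.

Let $R_s$ be the set of returns of plays from $s$, and let $R$ be this set for the initial state. Let $\ell(\gamma)$ be the largest integer $\ell$ for which $\gamma^{1/\ell}$ is rational. We call $\gamma$ a *perfect power* if $\ell(\gamma)\ge2$.

## 3 Law Equivalence

For a strategy $\sigma$ of the agent or of max, let $\mathbb L(\sigma)$ be the set of laws of $X$ that the opponent can induce against $\sigma$. For a functional $\Psi$ on laws, the *value* is
$$\mathrm{Val}(\Psi)=\sup_\sigma\ \inf_{\mu\in\mathbb L(\sigma)}\Psi(\mu).$$

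In the next two definitions, the rewards of the game may first be multiplied by a positive constant. We always assume that this has been done.

**Definition 1 (Law equivalence).** Two models are *law-equivalent* if they have the same family of sets $\mathbb L(\sigma)$.

The discounted reductions of [14] produce law-equivalent models, and such models have the same value for every $\Psi$. Under full observation, a weaker requirement suffices for our lower bound.

**Definition 2 (Utility equivalence).** A game $\mathcal G$ is *utility-equivalent* to a model $\mathcal M$ if:

1. every Borel set that is null under all laws of $\mathcal M$ is null under all laws of $\mathcal G$;
2. the values agree for $\Psi(\mu)=\int u\,d\mu$, for every bounded Borel function $u$.

Neither definition relates $\beta$ to $\gamma$. The set of returns can nevertheless force a relation.

**Lemma 1 (Roots).** *Let $\mathcal G$ be a POSG with rational discount factor $\beta$, and let $x_0$ be an accumulation point of its return set $R$. Suppose that, near $x_0$, every other point of $R$ has the form $x_0+z\gamma^t$, with $t\in\mathbb Z$ and $z$ in a fixed finite set. Then $\beta=\gamma^{j/\ell(\gamma)}$ for an integer $j\ge1$.*

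Such a game can therefore make at most $\ell(\gamma)$ moves, on average, while the weight of future rewards shrinks by a factor $\gamma$. Each lower bound below shows that this is too few moves. Full proofs are in the appendix.

## 4 The Limits of the Equivalence

### 4.1 From RPOMDPs to POSGs

**Definition 3.** The RPOMDP $\mathcal M_0$ has actions $0,1$ and states $\mathsf{wait}$ (initial), $\mathsf{run}$ and $\mathsf{done}$ (absorbing). Both observation functions are constant.

- From $\mathsf{wait}$, either action leads to $\mathsf{run}$ with probability $1/2$, and otherwise back to $\mathsf{wait}$.
- From $\mathsf{run}$, action $0$ leads to $\mathsf{done}$. Under action $1$, the process stays in $\mathsf{run}$ with a probability in $[0,1/2]$ chosen by the environment, and otherwise moves to $\mathsf{done}$.
- The transition from $\mathsf{wait}$ to $\mathsf{run}$ earns $1$, and that from $\mathsf{run}$ to $\mathsf{done}$ earns $1-\gamma$. All other rewards are $0$.

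**Theorem 1 (Admissible discount factors).** *Let $\gamma\in(0,1)$ be rational, let $\ell=\ell(\gamma)$, and let strategies be as in Section 2.*

*(a) If $\ell\ge2$, every RPOMDP with discount factor $\gamma$ has a law-equivalent ac-POSG with discount factor $\gamma^{1/\ell}$, computable in polynomial time.*

*(b) If a POSG with rational discount factor $\beta$ is law-equivalent to $\mathcal M_0$, then $\beta=\gamma^{j/\ell}$ for an integer $j$ with $1\le j\le\ell/2$. In particular, no such game exists if $\gamma$ is not a perfect power.*

*Proof sketch.* For (a), simulate two steps in $\ell$ rounds and rescale the rewards. For (b), the probability of each isolated return is a polynomial in the strategy parameters of the game. Its degree is at most the number of moves needed to decide that return. In $\mathcal M_0$, surviving a step requires both decision makers, and survival probabilities multiply. This forces degree at least $2T$ for a return at scale $\gamma^T$, so $\beta^2\ge\gamma$. Lemma 1 completes the proof. ∎

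Part (b) uses the convention that the agent does not see its own past actions. The next lower bound does not depend on this convention.

### 4.2 From RMDPs to TBSGs

Number the triples $(i,a,b)\in[n]\times\{0,1\}^2$ by $\iota(i,a,b)\in[4n]$, and put
$$H_{iab}(j)=\frac1{n\,(\iota(i,a,b)+j)}\quad(j\in[n]),\qquad \kappa_{iab}=1-\sum_{j\in[n]}H_{iab}(j)\ge\frac12 .$$

**Definition 4.** For $d\in\{1,2\}$, the RMDP $\mathcal M_n^d$ has action set $A_d$, where $A_1=\{0\}$ and $A_2=\{0,1\}$. Its initial state moves to a uniformly random state in $[n]$.

The polytope of $(i,a)$ has two vertices, indexed by $b\in\{0,1\}$. Vertex $b$ moves to $j\in[n]$ with probability $H_{iab}(j)$. With probability $\kappa_{iab}$, it moves to an absorbing state $\mathsf{done}_b$ and earns a *label* $z_{iab}$. All other rewards are $0$.

Thus $d$ is the number of decision makers who have a choice. A play that stops at step $t\ge1$ has an *outcome* $(t,i,a,b)$ and return $z_{iab}\gamma^t$.

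Fix a horizon $T$ and merge all later outcomes into one outcome $\bot$. For a utility $u$ on outcomes, the value is given by robust value iteration:
$$W_{T+1}(i)=u(\bot),\qquad W_t(i)=\max_{a\in A_d}\ \min_{b\in\{0,1\}}\Bigl[\kappa_{iab}\,u(t,i,a,b)+\sum_jH_{iab}(j)\,W_{t+1}(j)\Bigr],$$
$$F^d_{n,T}(u)=\frac1n\sum_iW_1(i).$$

A *circuit* is an acyclic network whose inputs are the coordinates of $u$. Each other gate has any number of children and computes their minimum, their maximum, or a fixed convex combination with positive weights. Min and max gates are *decision gates*. The *depth* is the largest number of decision gates on a path. The *size* is the number of non-input gates.

**Theorem 2 (Depth hierarchy).** *Let $n\ge4$, $T\ge1$ and $d\in\{1,2\}$. The function $F^d_{n,T}$ has a circuit of depth $dT$ and size $O(nT)$. Every circuit of depth less than $dT$ that computes it exactly has size at least $2^{n/8}/T$.*

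*Proof sketch.* We examine the circuit near a generic utility at which all strategies of $\mathcal M_n^d$ tie. There, each gate represents a flow through the RMDP with fixed sources and sinks. The rows $H_{iab}$ form a Cauchy matrix. As a result, a flow that visits few states at two consecutive steps determines the choices made in the first of them. For random strategies, a small circuit rarely determines many choices in this way. We can therefore follow flows of large support down the circuit, passing $d$ decision gates for each step. ∎

**Theorem 3 (Full observation).** *Fix a rational $\gamma\in(0,1)$ that is not a perfect power. For all large $n$, there are integer labels of $O(\log n)$ bits such that, among games with a rational discount factor:*

*(a) every TBSG that is utility-equivalent to $\mathcal M_n^2$ has size $\Omega(2^{n/24})$;*

*(b) every ac-POSG that is law-equivalent to $\mathcal M_n^1$ has size $\Omega(2^{n/24})$.*

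*In both cases such a game of size $2^{O(n)}$ exists. The statements remain true if strategies may also depend on past actions.*

*Proof sketch.* Lemma 1 gives $\beta\le\gamma$. The game therefore decides all outcomes up to step $T$ within $T+|S|+O(\log n)$ moves. For suitable labels, the accumulated reward of an undecided history depends only on its length and last state. Unrolling the game gives a small circuit that is too shallow for Theorem 2. ∎

### 4.3 From Prescriptions to Ordinary Strategies

Write $\gamma=p/q$ in lowest terms and let $Q=2nq$. Choose distinct integers $z_{ib}\in(\gamma Q,Q]$ for $i\in[n]$ and $b\in\{0,1\}$. Let $\eta_0=1/2$ and $\eta_1=(1+\gamma)/4$.

**Definition 5.** The RPOMDP $\mathcal N_n$ has one action and constant observation functions. Its initial state moves to a uniformly random state in $[n]$.

- In state $i\in[n]$ there are two vertices $b\in\{0,1\}$. With probability $1/2$, vertex $b$ moves to a uniformly random state in $[n]$. Otherwise it moves to $\mathsf{pass}_b$ and earns $z_{ib}$.
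- From $\mathsf{pass}_b$, the process moves to $\mathsf{run}$.
- In $\mathsf{run}$ there are two vertices $c\in\{0,1\}$. With probability $1/2$, vertex $c$ stays in $\mathsf{run}$. Otherwise it moves to the absorbing state $\mathsf{done}_c$ and earns $\eta_c$.

All other rewards are $0$.

**Theorem 4 (Prescriptions).** *Let $\gamma\in(0,1)$ be rational and let $\ell=\ell(\gamma)$. Among games with a rational discount factor:*

*(a) every ordinary POSG that is law-equivalent to $\mathcal N_n$ has size at least $2^{n/(2\ell)}$;*

*(b) there is an ac-POSG with discount factor $\gamma$, $O(n)$ states and at most two choices per state, for which every law-equivalent ordinary POSG has size at least $2^{n/(4\ell)}$.*

*Proof sketch.* The return records a state $i$, the environment's choice at $i$, and a later choice that must be independent of $i$. An ordinary game must therefore obtain min's choice at $i$ without telling min anything about $i$. As in single-server private information retrieval [4], the transcript then determines the whole prescription. By Lemma 1, these $n$ bits must be sent in $\ell$ moves on average. ∎

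Hence the exponential compilation of [14, Proposition A.1] cannot be replaced by a polynomial one, even by changing the discount factor to another rational.

## 5 Related Work

Reductions from robust models to games were given by Chatterjee et al. [3] for RMDPs and by Bovy et al. [2] for RPOMDPs. Reductions in both directions appear in [13] for $\omega$-regular objectives and in [14] for reward laws. Theorem 1(a) is a padded version of the forward construction of [14]. Our bounds concern the representation of laws and values, and do not imply hardness of a threshold problem. For expected discounted reward in $(s,a)$-rectangular RMDPs, Suilen and Pérez [19] show that the threshold problem is P-complete.

Lemma 1 is an elementary instance of a rigidity phenomenon known from Cobham's theorem [5] and from self-similar sets [7]. The last step in the proof of Theorem 4 adapts the single-server lower bound of Chor, Goldreich, Kushilevitz and Sudan [4]. Our choice of labels uses the gap principle for sparse polynomials [15].

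Monotone Boolean depth hierarchies go back to Klawe et al. [12], and their connection with rounds of communication to [11, 17]. We borrow from this work the idea of letting each player control one type of gate. Recent size–depth trade-offs for monotone circuits appear in [6]. Size lower bounds are known for tropical circuits [10], their extension by scalars [18], and monotone maxout networks [8]. Depth lower bounds for monotone networks are proved in [1]. Theorem 2 allows min, max and averaging gates of unbounded fan-in, and separates consecutive depths at every horizon $T\le 2^{n/16}$ by an exponential size bound.

## 6 Conclusion

In the model of [14], law-preserving reductions to games with a rational discount factor extend from squares to perfect powers, and no further. At the remaining discount factors an exponential obstruction persists under full observation and perfect recall. Eliminating prescriptions has exponential cost at every fixed rational discount factor. A general polynomial equivalence therefore needs a richer target, for example games with algebraic or transition-dependent discount factors.

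Three questions remain open. Do the bounds hold if only values must agree, with no condition on the possible returns? Does Theorem 3 extend to POSGs that need not alternate? What size is needed to preserve laws approximately?

## Overview of the Appendix

- **A. Proofs for Section 3.** Two facts about return sets, and Lemma 1.
- **B. Proofs for Section 4.** Theorem 1 (B.1), Theorem 2 (B.2), the labels (B.3), Theorem 3 (B.4) and Theorem 4 (B.5).

## A Proofs for Section 3

### A.1 Auxiliary facts

The *uniform profile* chooses all actions, and all vertices, with equal probability.

**(F1)** The set $R$ is the support of the law of $X$ under the uniform profile, and it contains the support of every other law. Indeed, $X$ is continuous on the compact set of plays, and the uniform profile gives every history positive probability. In particular, law-equivalent models have the same $R$.

**(F2)** Let $h$ be a history of length $k$ that ends in $s$, and let $y_h$ be its discounted reward. The plays extending $h$ have the returns $y_h+\beta^kR_s$. Put $\Delta=\max_s\operatorname{diam}R_s$. If $E\subseteq R$ has distance greater than $\Delta\beta^k$ from $R\setminus E$, then the history of length $k$ decides whether $X\in E$.

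### A.2 Proof of Lemma 1

For each $k$, the set $R$ is the finite union of the sets $y_h+\beta^kR_s$ over histories of length $k$. One of these sets accumulates at $x_0$. For large $k$ it lies in the neighbourhood given by the hypothesis, so $x_0$ is its only accumulation point.

Some state $s$ occurs in this way for infinitely many $k$. Then $R_s$ has a unique accumulation point $x_s$, and $y_h+\beta^kx_s=x_0$ for each of these histories. Fix $x\in R_s\setminus\{x_s\}$. For infinitely many $k$, the number $\beta^k(x-x_s)$ has the form $z\gamma^t$. Two of these numbers share the same $z$. Their quotient shows that $\beta$ is a rational power of $\gamma$.

Let $\theta=\gamma^{1/\ell(\gamma)}$. By maximality of $\ell(\gamma)$, the exponents in the prime factorization of $\theta$ have greatest common divisor $1$. The exponent vector of $\beta$ is an integer vector and a rational multiple of that of $\theta$, so it is an integer multiple. Thus $\beta=\theta^j$, and $j\ge1$ because $\beta<1$. ∎

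## B Proofs for Section 4

### B.1 Proof of Theorem 1

**Part (a).** Let $\beta=\gamma^{1/\ell}$. The game has max-states $(s,j)$ and min-states $(s,a,j)$, where $j\in\{0,\dots,\ell-1\}$ counts rounds modulo $\ell$. Both kinds of state carry the observations of $s$. Play starts in the initial state with $j=0$. Action $a$ leads from $(s,j)$ to $(s,a,j)$ with reward $0$.

For $j\in\{0,1\}$, min chooses $v\in V_{s,a}$, and play moves to $(s',j+1)$ with probability $v(s')$. The reward is $\beta^{-1}r(s,a,s')$ if $j=0$, and $\beta^{\ell-3}r(s,a,s')$ if $j=1$. For $j\ge2$, every action of min leads to $(s,j+1)$ with reward $0$. Repeating vertices gives all min-states a common action set.

Step $2k+j$ of the RPOMDP, for $j\in\{0,1\}$, is paid at transition $2\ell k+2j+1$ of the game. Its reward therefore has total weight $\gamma^{2k+j}$. Choices in rounds with $j\ge2$ have no effect and are not observed.

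In the other rounds, each player's observation sequence is that of the RPOMDP, with every letter repeated a number of times that depends only on its position. Hence max-strategies induce exactly the agent strategies. A prescription gives a mixture of $V_{s,a}$ for every $(s,a)$, so min-strategies induce exactly the environment strategies. Corresponding profiles give the same probability to each history of the RPOMDP, and therefore give the same law.

Finally, $\ell$ is at most the binary length of $\gamma$, so the construction takes polynomial time.

**Part (b).** Put $\eta=1-\gamma$. In $\mathcal M_0$, a profile is described by the probability $\xi_t$ of action $1$ and the staying probability $\zeta_t\in[0,1/2]$ at each step $t$. Let $w_t=\xi_t\zeta_t$.

The return set consists of $0$, the numbers $\gamma^t$, and the numbers $\gamma^t+\eta\gamma^{t'}$ with $0\le t<t'$. Since $1+\eta\gamma<1/\gamma$, the numbers of the last kind are distinct and isolated in $R$. Their probabilities are
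$$\Pr(X=\gamma^t+\eta\gamma^{t'})=2^{-t-1}\,w_{t+1}\cdots w_{t'-1}\,(1-w_{t'}).\tag{1}$$

Let $\mathcal G$ be law-equivalent to $\mathcal M_0$. By (F1) and Lemma 1 with $x_0=1$, we have $\beta=\gamma^{j/\ell}$ for an integer $j\ge1$.

*Polynomials.* A profile of $\mathcal G$ consists of one distribution over actions for each observation sequence, and for each state in the case of prescriptions. As coordinates, take the probabilities of all actions but one in each distribution. Any finitely many coordinates range over a set with nonempty interior. Hence polynomials that agree on all profiles are identical.

The probability of a history of length $k$ is a polynomial of degree at most $k$. By (F2), if $x\in R$ has distance greater than $\Delta\beta^k$ from the rest of $R$, then $\Pr(X=x)$ is a polynomial of degree at most $k$.

For $t\ge1$, define a polynomial $w_t$ on the profiles of $\mathcal G$ by
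$$\Pr(X=\gamma^{t-1}+\eta\gamma^t)=2^{-t}(1-w_t).$$
Every law of $\mathcal G$ is a law of $\mathcal M_0$. Therefore (1) holds as an identity of polynomials.

*Each $w_t$ has degree at least two.* Otherwise $w_t=\varphi(\sigma)+\psi(\pi)$, where $\sigma$ and $\pi$ are the strategies of max and min. Some $\sigma$ has the law set of the agent strategy that always plays $0$. For this $\sigma$ we have $w_t=0$ against all $\pi$, so $\psi$ is constant. Another $\sigma$ has the law set of the strategy that always plays $1$. Against it, $w_t$ takes both values $0$ and $1/2$, a contradiction.

*Comparing degrees.* By (1),
$$\Pr(X=1+\eta\gamma^T)=\tfrac12\,w_1\cdots w_{T-1}(1-w_T),$$
which has degree at least $2T$. The point $1+\eta\gamma^T$ has distance $\eta^2\gamma^T$ from the rest of $R$. So the degree is at most
$$T\,\frac{\log\gamma}{\log\beta}+O(1)=\frac{T\ell}{j}+O(1).$$
Letting $T\to\infty$ gives $j\le\ell/2$. ∎

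### B.2 Proof of Theorem 2

The recursion that defines $F=F^d_{n,T}$ gives the upper bound. For the lower bound, fix a circuit for $F$ of size less than $2^{n/8}/T$. We show that its depth is at least $dT$.

Every square submatrix of a Cauchy matrix is nonsingular. A nontrivial linear combination of $k\le n$ rows $H_{iab}$ therefore has at most $k-1$ zero entries. In particular:

**(C)** A nontrivial linear combination of at most $n/2$ distinct rows has more than $n/2$ nonzero entries.

**Step 1: supplies.** For a distribution $\mu$ on outcomes, define its *flow* and its *mass* by
$$\phi_t(i,a,b)=\frac{\mu(t,i,a,b)}{\kappa_{iab}},\qquad \nu_t(i)=\sum_{a,b}\phi_t(i,a,b).$$
Its *supply* $D\mu\in\mathbb R^{[T]\times[n]}$ is
$$(D\mu)(t,j)=\nu_t(j)-\sum_{i,a,b}\phi_{t-1}(i,a,b)\,H_{iab}(j),\qquad\text{with }\phi_0=0.$$
The map $D$ is linear. Every profile of $\mathcal M_n^d$ has the same supply $m_0$, which is $1/n$ for $t=1$ and $0$ for $t>1$.

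A *selection* $\rho$ chooses one child of every decision gate. Under $\rho$, each gate $g$ computes $\langle\mu_g^\rho,u\rangle$ for some distribution $\mu_g^\rho$. Choose $\lambda\in\mathbb R^{[T]\times[n]}$ such that $\langle\cdot,\lambda\rangle$ is injective on the finite set consisting of $m_0$ and all $D\mu_g^\rho$. Put $v=D^{\mathsf T}\lambda$.

Call a selection *tight* if every selected child has the same value at $v$ as its parent. For a tight selection, $\langle D\mu_g^\rho,\lambda\rangle$ is the value of $g$ at $v$. By the choice of $\lambda$, the supply
$$m_g=D\mu_g^\rho$$
is the same for all tight selections. The output gate has supply $m_0$, because $F(v)=\langle m_0,\lambda\rangle$.

**Step 2: one selection for each pair of strategies.** Let $e\in A_d^{[T]\times[n]}$ and $f\in\{0,1\}^{[T]\times[n]}$. Let $\chi_e$ be the indicator of the outcomes $(t,i,a,b)$ with $a\ne e_t(i)$. Let $\chi_f$ be the indicator of those with $b\ne f_t(i)$.

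All profiles of $\mathcal M_n^d$ have the same expected utility under $v$. The agent can avoid $\chi_e$, and the environment can avoid $\chi_f$. Hence, for $\varepsilon>0$,
$$F(v-\varepsilon\chi_e)=F(v)=F(v+\varepsilon\chi_f).$$

At each max gate, select a child that is optimal at $v-\varepsilon\chi_e$. At each min gate, select a child that is optimal at $v+\varepsilon\chi_f$. Break ties in a fixed order, and fix $\varepsilon$ so small that all these selections are tight. *The choices at max gates depend only on $e$, and those at min gates only on $f$.*

Let $\mu$ be the resulting distribution at the output. Tightness gives $\langle\mu,v\rangle=F(v)$. Selecting optimally at min gates and arbitrarily at max gates cannot increase the output. Therefore
$$\langle\mu,v+\varepsilon\chi_f\rangle\le F(v+\varepsilon\chi_f)=F(v),$$
so $\langle\mu,\chi_f\rangle=0$. Symmetrically, $\langle\mu,\chi_e\rangle=0$.

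Call a gate *active* if it is reachable from the output through selected children and children of averaging gates. The distribution of an active gate is supported within that of $\mu$. Apart from $\bot$, it contains only outcomes that agree with $e$ and $f$. Its masses therefore satisfy
$$\nu^g_1=m_g(1,\cdot),\qquad \nu^g_{t+1}=m_g(t+1,\cdot)+\sum_i\nu^g_t(i)\,H_{i,e_t(i),f_t(i)}.\tag{2}$$

We use (2) to define $\nu_t^g$ for all gates, active or not. The vector $\nu_t^g$ depends only on $g$ and on the entries of $e$ and $f$ before step $t$. It is linear in $m_g$. So a decision gate has the masses of its selected child, and an averaging gate has the corresponding average of the masses of its children.

**Step 3: committed gates.** A gate $g$ is *wide at $t$* if $|\operatorname{supp}\nu_t^g|>n/4$. An active input is never wide. An input is *committed at $t$* if it is active. Any other gate is *committed at $t$* if $t<T$ and it is wide at neither $t$ nor $t+1$.

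*Claim.* Suppose that $(e,f)$ and $(e',f')$ agree before step $t$, and that $g$ is committed at $t$ for both pairs. Then the pairs agree at step $t$ on $\operatorname{supp}\nu_t^g$.

For an active input, this support is empty unless the input is some $(t,i,a,b)$. In that case it is $\{i\}$, and both pairs choose $(a,b)$ there.

For any other gate, let $I$ be the set of states in the support at which the pairs differ. By (2), the difference of the two vectors $\nu^g_{t+1}$ is
$$\sum_{i\in I}\nu^g_t(i)\bigl(H_{i,e_t(i),f_t(i)}-H_{i,e'_t(i),f'_t(i)}\bigr).$$
It has at most $n/2$ nonzero entries and combines $2|I|\le n/2$ distinct rows. By (C), $I$ is empty. This proves the claim.

**Step 4: random strategies.** Let $\partial g$ be the set of non-averaging gates reached from $g$ through averaging gates only. If $g$ is not an averaging gate, put $\partial g=\{g\}$. This set does not depend on the selection, and
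$$\operatorname{supp}\nu^g_t\subseteq\bigcup_{h\in\partial g}\operatorname{supp}\nu_t^h.\tag{3}$$
Write $h^+$ for the selected child of a decision gate $h$, and put $h^+=h$ for an input.

For a non-input gate $g$, call $(g,t)$ *bad* if $g$ is wide at $t$ and:

- for $d=1$, all gates in $\partial g$ are committed at $t$;
- for $d=2$, all gates in $\partial(h^+)$, for all $h\in\partial g$, are committed at $t$.

Choose $e$ and $f$ independently and uniformly. We show that each $(g,t)$ is bad with probability at most $2^{-n/8}$. Condition on all entries before step $t$. This fixes every mass at step $t$, and we may assume that $g$ is wide at $t$.

For $d=1$, the claim and (3) leave at most one bad value of $f_t$ on $\operatorname{supp}\nu^g_t$. The probability is at most $2^{-n/4}$.

For $d=2$, let $U$ be the union of $\operatorname{supp}\nu_t^h$ over the max gates $h\in\partial g$. Let $U'$ be the union over the other gates of $\partial g$. By (3), one of these sets has more than $n/8$ elements.

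Suppose that $|U|>n/8$, and condition also on all of $e$. This fixes $h^+$, and hence $\partial(h^+)$, for every max gate $h\in\partial g$. The supports of the gates in these sets cover $U$. By the claim, at most one value of $f_t$ on $U$ is compatible with $(g,t)$ being bad. Since $f_t$ is still uniform, the probability is at most $2^{-n/8}$. If $|U'|>n/8$, condition on $f$ and argue in the same way about $e_t$.

There are fewer than $2^{n/8}$ pairs $(g,t)$. We can therefore fix $e$ and $f$ for which none is bad.

**Step 5: the depth.** We show by induction from the inputs that an active gate $g$ that is wide at $t$ has depth at least $d(T-t+1)$.

Since $(g,t)$ is not bad, one of the gates listed in the definition is not committed at $t$. Call it $h'$. It is active, so it is not an input, and it is therefore a decision gate. For $d=2$ it lies in some $\partial(h^+)$, and $h$ is a decision gate too, since otherwise $h'=h$ would be an input.

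In both cases, a path from $g$ to the active gate $(h')^+$ passes $d$ decision gates before arriving there. This settles the case $t=T$. If $t<T$, then $h'$ is wide at $t$ or $t+1$, and so is $(h')^+$. By induction, $(h')^+$ has depth at least $d(T-t)$, which completes the step.

The output is active and has mass $1/n$ in every state at step $1$. Its depth is therefore at least $dT$. ∎

### B.3 Choice of the labels

A set of reals is *Sidon* if $x_1+x_2=x_3+x_4$ holds in it only when $\{x_1,x_2\}=\{x_3,x_4\}$. We call such relations *trivial*.

**Lemma B.1.** *Let $\gamma=p/q\in(0,1)$ be in lowest terms. For all large $N$, with $Q=qN^5$, there are distinct integers $z_1,\dots,z_N\in(\gamma Q,Q]$ such that $\{z_j\gamma^t:j\in[N],\ t\ge1\}$ is Sidon.*

*Proof.* Let $J=O(\log N)$ be an integer with $4Q\gamma^J<1$. Write a relation as $\sum_{k=1}^4\pm z_{j_k}\gamma^{t_k}=0$, with two signs of each kind.

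Suppose that, in sorted order, an exponent $t$ is followed by one greater than $t+J$. Then
$$\sum_{t_k>t}\pm z_{j_k}\gamma^{t_k-t}=-\sum_{t_k\le t}\pm z_{j_k}\gamma^{t_k-t}.$$
The denominator on the left divides a power of $q$, and that on the right divides a power of $p$. Both sides are therefore integers. The left side has absolute value below $1$, so both sides vanish. Each side must then consist of two cancelling terms, and the relation is trivial.

After a common shift, a nontrivial relation thus has all exponents in $\{0,\dots,3J\}$. There are $O(N^4J^4)$ such patterns of indices and exponents.

Choose the labels independently and uniformly among the at least $N^5$ integers in $(\gamma Q,Q]$. Each pattern is a linear equation in the labels. It holds with probability at most $N^{-5}$, unless all its coefficients vanish.

If all coefficients vanish, no index occurs exactly once. When two indices occur twice each, both pairs cancel and the relation is trivial. Otherwise one index occurs four times, and $\gamma^{t_1}+\gamma^{t_2}=\gamma^{t_3}+\gamma^{t_4}$. Consider the largest exponent:

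- If it occurs on both sides, the relation is trivial.
- If it occurs twice on one side only, that side is strictly smaller, which is impossible.
- If it occurs once, $\gamma$ is a root of a monic integer polynomial, which is impossible for a rational in $(0,1)$.

A union bound now shows that, for large $N$, the labels are distinct and satisfy no nontrivial relation with positive probability. ∎

### B.4 Proof of Theorem 3

Take the labels of Lemma B.1 with $N=4n$, and let $\Lambda$ be the set of returns $z_{iab}\gamma^t$. Every law of $\mathcal M_n^d$ is concentrated on $\Lambda$. Distinct outcomes have distinct returns. Since $\gamma Q$ is an integer, a return with $t\le T$ has distance at least $\gamma^T$ from every other point of $\Lambda\cup\{0\}$.

In case (b), delete all actions of max except one. The agent of $\mathcal M_n^1$ has only one strategy, so the remaining game is still law-equivalent to it. In both cases, we now have a game $\mathcal G$ that is utility-equivalent to $\mathcal M_n^d$. We discard its unreachable states.

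**Step 1: the discount factor.** Every law of $\mathcal G$ is concentrated on $\Lambda$, so $R\subseteq\Lambda\cup\{0\}$ by (F1). For each $t$, the indicator of the returns of step $t$ has positive value in $\mathcal M_n^d$. Hence $R$ contains a return of every step, and it accumulates at $0$. Lemma 1, with $\ell(\gamma)=1$, gives $\beta\le\gamma$.

**Step 2: accumulated rewards.** Call a state $s$ *open* if $|R_s|\ge2$. Under the uniform profile, the return from $s$ is purely atomic, because a scaled translate of it is concentrated on $\Lambda$. If $s$ is open, this return has two distinct atoms $x$ and $x'$.

Let $h$ and $h'$ be histories of length $k$ that end in $s$. The four numbers
$$y_h+\beta^kx,\qquad y_{h'}+\beta^kx',\qquad y_h+\beta^kx',\qquad y_{h'}+\beta^kx$$
have positive probability under the uniform profile, so they lie in $\Lambda$. The first two have the same sum as the last two. The Sidon property gives $y_h=y_{h'}$.

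**Step 3: a deadline.** Each state is reachable in fewer than $|S|$ moves, and $R\subseteq[0,Q]$. Therefore $\operatorname{diam}R_s\le Q\beta^{-|S|}$ for all $s$. Choose an integer $C=O(\log n)$ with $Q\gamma^C<1$, and put
$$T=|S|+C+1,\qquad K=2T-1.$$
The returns that extend a history of length $K$ have diameter at most
$$Q\beta^{K-|S|}\le Q\gamma^{T+C}<\gamma^T.$$
Such a history thus decides the outcome, once the outcomes after step $T$ are merged into $\bot$.

**Step 4: the circuit.** For each $k<K$ and each open state $s$ reachable in $k$ moves, create a decision gate $(s,k)$ of the type of the owner of $s$. Give it one averaging child for each action, with the transition probabilities as weights.

A transition to $s'$ leads to the gate $(s',k+1)$ if $s'$ is open and $k+1<K$. Otherwise it leads to the input of the outcome that it decides. This outcome is well defined by Steps 2 and 3. The output is the gate of the initial state, and the circuit has size at most $2K|\mathcal G|$.

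By backward induction, the circuit computes the value of $u$ when both players see the whole history. It also yields optimal strategies that depend only on the current state and the number of moves made.

These strategies are available in $\mathcal G$, whether or not past actions are visible. In case (a), both players observe the state. In case (b), max has no choice and min uses prescriptions. So the circuit computes the value of $u$ in $\mathcal G$, which is $F^d_{n,T}(u)$.

In case (a), the depth is at most $K<2T$. In case (b), each max gate has one child and can be removed, and alternation leaves depth at most $T-1$. Theorem 2 gives
$$2K|\mathcal G|\ge 2^{n/8}/T.$$
Since $K<2T$ and $T\le|\mathcal G|+O(\log n)$, it follows that $|\mathcal G|=\Omega(2^{n/24})$.

**The upper bound.** Use a fully observable alternating game with discount factor $\gamma$. After an initial round that draws $i$, each round performs two steps of $\mathcal M_n^d$. Max announces $a\in A_d$ and a plan $e\in A_d^n$ for the second step. Min announces $b$ and a plan $f\in\{0,1\}^n$. One transition then samples both steps. Terminal states record the label and the step within the round, so rewards can be scaled to give the original returns. The size is $2^{O(n)}$.

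For all reals $c_{ab}$ and $c'_{ja'b'}$, nonnegativity of $H$ gives
$$\max_a\min_b\Bigl[c_{ab}+\sum_jH_{iab}(j)\max_{a'}\min_{b'}c'_{ja'b'}\Bigr]=\max_{a,e}\min_{b,f}\Bigl[c_{ab}+\sum_jH_{iab}(j)\,c'_{j,e(j),f(j)}\Bigr].$$
Hence the values agree at every even horizon. The probability of surviving $T$ steps is at most $2^{-T}$, so they agree for all bounded utilities.

For $d=1$, every law in either model satisfies the flow equations $D\mu=m_0$ at every horizon. Each such law is realized in $\mathcal M_n^1$ by choosing $b$ at $(t,i)$ in proportion to the flow. It is realized in the game by drawing $b$ and the entries of the plan independently with the same probabilities. The two models are therefore law-equivalent. ∎

### B.5 Proof of Theorem 4

**The laws of $\mathcal N_n$.** An environment strategy gives a distribution $x_{t,i}$ over the vertices at state $i$ and step $t$, and a distribution $y_t$ over the vertices at $\mathsf{run}$. An outcome is a tuple $(t,i,b,t',c)$ with $t\ge1$ and $t'\ge t+2$. Its return and probability are
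$$z_{ib}\gamma^t+\eta_c\gamma^{t'}\qquad\text{and}\qquad \frac{2^{1-t'}}n\,x_{t,i}(b)\,y_{t'}(c).$$

The return lies in the interval
$$I_{tib}=\bigl[z_{ib}\gamma^t,\ (z_{ib}+\tfrac12)\gamma^t\bigr],$$
which has distance at least $\gamma^t/2$ from the rest of $R$. Since $\gamma\eta_0<\eta_1<\eta_0$, the return determines the outcome. The laws have two properties:

- **(P1)** The marginal distribution of $(t,i,t')$ is the same under all laws.
- **(P2)** Under each law and for each $\tau$, the probability of the event "$t'=\tau$, $c=1$, and the first two coordinates are $(t,i)$" is the same for all $t\le\tau-2$ and all $i$.

**Part (a).** Let $\mathcal G$ be an ordinary POSG that is law-equivalent to $\mathcal N_n$. As in B.4, we may restrict max to one action. By (F1) and Lemma 1 with $x_0=z_{1,0}\gamma$, we have $\beta\le\gamma^{1/\ell}$.

Fix $T$. By (F2), there is $k=\ell T+O(1)$ such that the history of length $k$ decides membership in every $I_{tib}$ with $t\le T$. The constant does not depend on $T$.

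Let $x\in\{0,1\}^{[T]\times[n]}$, extended by zeros to later steps. For $\tau\ge T+2$, let $\mu_\tau$ be the law obtained by playing $b=x_t(i)$, and playing $c=1$ exactly at step $\tau$. Some min-strategy $\pi_\tau$ has law $\mu_\tau$.

*We may take $\pi_\tau$ to be deterministic during the first $k$ moves.* A play meets each observation sequence at most once. Hence $\pi_\tau$ is a finite mixture of strategies that are deterministic during those moves. The law of any component of positive weight is a law of $\mathcal N_n$, and it is concentrated on the atoms of $\mu_\tau$. By (P1), it equals $\mu_\tau$.

There are finitely many such deterministic beginnings. So there are $\tau\ne\tau'$ for which $\pi_\tau$ and $\pi_{\tau'}$ agree during the first $k$ moves. Let $B$ be the event that $t'=\tau$ and $c=1$. It has probability zero under $\pi_{\tau'}$. Choose a sequence $o$ of min's first $k+1$ observations such that, under $\pi_\tau$, it has positive probability jointly with $B$ and $(t,i)=(1,1)$.

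*A hybrid strategy.* Let $\pi$ play the common beginning. Afterwards it follows $\pi_\tau$ if it has observed $o$, and $\pi_{\tau'}$ otherwise. This is an ordinary strategy, and for all $(t,i)$,
$$\Pr\nolimits^{\pi}\bigl(B,\ (t,i)\bigr)=\Pr\nolimits^{\pi_\tau}\bigl(o,\ B,\ (t,i)\bigr).$$
The right side is positive for $(1,1)$. By (P2), applied to the law of $\pi$, it is positive for every $t\le T$ and every $i$.

*Decoding.* The *transcript* of $x$ consists of $o$ and the $k$ actions that the common beginning assigns to the nonempty proper prefixes of $o$. Consider the histories of length $k$ that have observation sequence $o$ and in which min plays these actions. This set depends only on the transcript, and each of its members has positive probability under $\pi_\tau$.

For every $t\le T$ and every $i$, some member forces the return into $I_{t,i,x_t(i)}$, by the previous paragraph. No member forces it into $I_{t,i,1-x_t(i)}$, since that interval is null under $\mu_\tau$. The transcript therefore determines $x$.

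The first observation is fixed, and min has at most $|\mathcal G|$ observations and at most $|\mathcal G|$ actions. Hence
$$2^{nT}\le|\mathcal G|^{2k}=|\mathcal G|^{2\ell T+O(1)}.$$
Letting $T\to\infty$ gives $|\mathcal G|\ge2^{n/(2\ell)}$.

**Part (b).** Build $\mathcal N_n$ for the discount factor $\gamma^2$. Split each step into a max-move followed by min's choice of a vertex. By [14, Lemma 1], this gives a law-equivalent ac-POSG with discount factor $\gamma$. It has $O(n)$ states and at most two choices per state. Law equivalence is transitive and $\ell(\gamma^2)=2\ell(\gamma)$, so part (a) gives the bound. ∎
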